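# Certified Prediction with Generic Machine Learners: Beating the Hold-Out without Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations must be set aside to certify the accuracy of an arbitrary learning algorithm. Given a learner that uses $n$ observations, and $N=n+m$ i.i.d. observations in total, the task is to report a predictor and an upper confidence bound on its risk that is valid for every distribution. The *price of certification* is the amount by which the bound exceeds, on average, the expected risk of the learner. The hold-out pays $m^{-1/2}$, as do the known assumption-free bounds for cross-validation. Whether one can do better is a form of Langford's cross-validation problem. We show that for squared loss, at a fixed confidence level, the optimal price is of order $1/m+1/\sqrt N$. Hence $\sqrt N$ spare observations give the precision of a test set of size $N$. The upper bound holds for every learner and every bounded exp-concave loss. For classification error, we show that no procedure improves on $m^{-1/2}$, whatever classifier it reports. The upper bound rests on a dichotomy: either a tilted form of leave-one-out validation is tight, or running it in reverse produces a better learner.

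## 1. Introduction

Fitting a predictor and establishing that it works are two basic uses of data in machine learning (ML), and they compete for the same observations. The standard compromise is the hold-out. Out of $N$ observations, $n$ go to the learner, and the other $m=N-n$ are used to bound the risk of the result. This bound is valid for any learner and any distribution. It exceeds the risk by about $m^{-1/2}$, so precision $\varepsilon$ requires withholding $\varepsilon^{-2}$ observations from training.

Cross-validation appears to avoid this waste. With $K$ folds, each fit omits only $m=N/K$ observations, yet all $N$ are used for testing. Without further assumptions, however, the known guarantees have the order of a single hold-out of size $m$ (Blum, Kalai and Langford, 1999). Langford (2005) posed the open problem of doing better: assuming only independent sampling, derive from the fitted classifiers one with a small bound on its true error.

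This paper gives the problem a minimax formulation and solves it at any fixed confidence level of at least 95%. A procedure may refit the learner as often as it likes and may report any predictor. Its risk bound must be valid for all distributions, and we compare that bound with the expected risk of the learner. The optimal gap depends on the loss:

| Loss | Hold-out | Optimal order |
|---|---|---|
| Squared error | $m^{-1/2}$ | $m^{-1}+N^{-1/2}$ |
| Classification error | $m^{-1/2}$ | $m^{-1/2}$ |

Under squared loss, precision $\varepsilon\gtrsim N^{-1/2}$ therefore requires only about $\varepsilon^{-1}$ spare observations. No stability, consistency or complexity condition is placed on the learner. The behavior that makes a learner hard to certify can be used to lower its risk, and the reduction pays for the looser certificate.

This generality involves trade-offs. We certify a predictor assembled from many fits, rather than one particular fit. The bound is one-sided, and its tightness is measured in expectation. The procedure is explicit, but it uses a very large number of fits, so our result concerns data and not computation.

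Section 2 sets up the problem and reviews related work. Section 3 states the main results, Section 4 develops the procedure, and Section 5 concludes. All proofs are in the Appendix.

## 2. An Assumption-Free Framework

We observe i.i.d. copies $Z_1,\dots,Z_N$ of $Z=(X,Y)$, with unknown law $P$. All maps are assumed measurable.

### 2.1. Model and Key Quantities

A predictor $h$ maps features to a compact convex set $\mathcal C\subset\mathbb R^d$. The loss $\ell(a,y)$ takes values in $[0,1]$. We write $\ell(h,z)=\ell(h(x),y)$, and define the risk by $R(h)=\int\ell(h,z)\,P(dz)$. A *learner of size $n$* is a possibly randomized map $A$ from $n\ge1$ observations to a predictor. Its expected risk is
$$\rho(A):=\mathrm E\,R(A(Z_1,\dots,Z_n)).$$
Fix $\alpha\in(0,1)$ and put $L:=\log(e/\alpha)$.

**Definition 2.1 (Certified Procedure).** A certified procedure of level $\alpha$ is a possibly randomized map from the data to a predictor $\hat h$ and a number $U$, such that $\mathrm P(R(\hat h)>U)\le\alpha$ for every $P$.

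**Definition 2.2 (Price of Certification).** For $N=n+m$ with $m\geq1$, let
$$\Delta(n,m):=\sup_A\ \inf_{(\hat h,U)}\ \sup_P\ \big\{\mathrm E[U\vee R(\hat h)]-\rho(A)\big\}.$$
The first supremum is over feature spaces and learners of size $n$. The infimum is over certified procedures of level $\alpha$.

We score $U\vee R(\hat h)$, the larger of the two numbers, so that a procedure gains nothing from its false certificates. An upper bound on the price controls both $\mathrm EU$ and $\mathrm ER(\hat h)$.

The positive result uses one condition, which concerns only the loss.

**(C)** For some $\eta\in(0,1]$, the map $a\mapsto e^{-\eta\ell(a,y)}$ is concave for every $y$.

Condition (C) implies that the loss is convex in $a$. Squared loss on $[0,1]$ satisfies it with $\eta=1/2$. After rescaling, so do the multiclass Brier score and the logarithmic loss with probabilities bounded away from zero. Below, $C,C_0,C_1$ denote positive constants that depend only on $\eta$.

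### 2.2. Challenges for Certification

An unstable learner can make the leave-one-out error very different from the risk. Averaging the learner over all splits restores some stability (Soloff, Barber and Willett, 2024). When only $m$ observations are omitted, however, the resulting worst-case accuracy is again $m^{-1/2}$.

Under (C), instability also has a benefit: the more the fits disagree, the more their average improves on them. This benefit is an expectation over samples. On the sample at hand the fits may agree and still be overfitted, so we cannot simply subtract it from a confidence bound.

### 2.3. Outline of the Approach

We apply two operations to a learner.

**Certification.** Delete observations one at a time, preferring those that are predicted well, and record the leave-one-out errors along the way. After $k$ deletions, this gives a risk bound that is always valid and whose margin is of order $1/k$.

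**Improvement.** Add observations one at a time, with the same preference, and aggregate the predictors met along the way. This gives a new learner.

The two operations are time reversals of each other. We use this fact to show that the slack of the first is at most a constant times the gain of the second, plus a small remainder. Repeating the pair of operations then cancels the slack against the gains.

### 2.4. Connections to Earlier Work

We restrict attention to finite-sample risk bounds and to the tools that we use.

One strand of the literature makes no assumption on the learner. Blum, Kalai and Langford (1999) proved hold-out-type guarantees for $K$-fold and progressive validation. Nachum, Urbanke and Weinberger (2025) constructed learners for which the mean squared error of $K$-fold cross-validation has the order of a single hold-out. Their lower bound concerns that particular estimate, whereas ours apply to all procedures and all reported predictors. We know of no earlier certificate that improves on the order $m^{-1/2}$ for every learner and distribution.

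A second strand assumes stability. It includes Devroye and Wagner (1979), Bousquet and Elisseeff (2002), Kale, Kumar and Vassilvitskii (2011), Austern and Zhou (2020), and Nguyen-Cung and Nguyen (2026). These results reach precision $N^{-1/2}$ and are typically two-sided, but stability is hard to verify for a black box (Kim and Barber, 2023). Self-bounding and PAC-Bayes methods (Freund, 1998; Pérez-Ortiz et al., 2021) also certify on the training data, at a cost that depends on a complexity term.

Several of our tools are known. The gain from averaging is due to Krogh and Vedelsby (1995) and Breiman (1996). Lemma 4.1 combines a standard consequence of exp-concavity (see van Erven et al., 2015) with the covariance calculation of the stability literature. Lemma 4.2 is a change of measure of the type used by Jarzynski (1997) and Neal (2001), with factors like the bets of Waudby-Smith and Ramdas (2024). The aggregation step is the progressive mixture rule (Yang, 2000; Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). The lower bounds use the second moment method (Ingster and Suslina, 2003). The main new step is Theorem 4.2, which takes the place of a stability assumption.

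## 3. Main Results on the Price of Certification

**Theorem 3.1 (Certification of Generic Learners).** *Suppose that (C) holds. For every learner $A$ of size $n$ and every $m\ge1$, there is a certified procedure of level $\alpha$, using $N=n+m$ observations, such that for every $P$,*
$$\mathrm E[U\vee R(\hat h)]\le\rho(A)+C\Big(\frac{L^2}{m}+\frac{L}{\sqrt N}\Big).$$

The procedure uses $A$ only by fitting it on subsets of the data. The next result applies even to procedures that know $A$ completely.

**Theorem 3.2 (Limits of Certification).** *Let $\alpha\le1/20$, $Y\in\{0,1\}$ and $\mathcal C=[0,1]$. There is a universal constant $c_*>0$ such that the following hold for all $n,m\ge1$.*

*(i) For squared loss, $\Delta(n,m)\ge c_*\min\{1,\ L/m+\sqrt{L/N}\}$.*

*(ii) For $\ell(a,y)=|a-y|$, the error of a possibly randomized classifier,*
$$c_*\min\{1,\sqrt{L/m}\}\le\Delta(n,m)\le2\sqrt{L/m}.$$

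For fixed $\alpha$, the two theorems give the table in the Introduction.

**Comment 3.1 (Comparison with the Full-Sample Fit).** Let $\rho_t$ be the expected risk of an algorithm trained on $t$ observations. Suppose that $\rho_{N-m}-\rho_N\le2m/N$, as holds for any convex learning curve. Taking $m\asymp\sqrt N$ gives $\mathrm EU\le\rho_N+O(N^{-1/2})$ for fixed $\alpha$. This is the guarantee one would get by training on all $N$ observations and testing on $N$ new ones. The same calculation for the hold-out gives $\min_m\{m/N+m^{-1/2}\}\asymp N^{-1/3}$.

**Comment 3.2 (Why Not Certify One of the Fits?).** The learner in the proof of Theorem 3.2(ii) returns $\{0,1\}$-valued predictors, for which squared loss equals classification error. A procedure that must report one of these fits therefore pays $m^{-1/2}$ even under squared loss. Combining the fits is necessary.

## 4. Certification and Improvement Methods

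Throughout this section (C) holds. In Sections 4.1–4.3 we fix a learner $A$ of size $b$ and an integer $T\ge1$.

### 4.1. Averaging over Splits

For a sample $D=(z_1,\dots,z_t)$ with $t\ge b$, let $h_D$ be the average of the output of $A$ over all ordered $b$-tuples of distinct positions in $D$, and over the internal randomness of $A$. Let $D^{-i}$ be $D$ without its $i$-th entry. Then $h_D$ does not depend on the order of $D$, and for $t>b$,
$$h_D=\frac1t\sum_{i=1}^th_{D^{-i}}.\tag{4.1}$$
For $t>b$, define the leave-one-out error and its discrepancy from the risks:
$$\hat R(D):=\frac1t\sum_{i=1}^t\ell(h_{D^{-i}},z_i),\qquad V(D):=\frac1t\sum_{i=1}^t\big[\hat R(D)-R(h_{D^{-i}})\big]^2.$$
Let $r_t:=\mathrm ER(h_D)$ for an i.i.d. sample $D$ of size $t$, and let $d_t:=r_{t-1}-r_t$.

**Lemma 4.1 (Instability Lowers Risk).** *We have $\rho(A)\ge r_b\ge r_{b+1}\ge\cdots$. For an i.i.d. sample $D$ of size $t\ge b+2$,*
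$$\mathrm EV(D)\le\frac1{4t}+\frac3\eta(d_{t-1}+d_t).$$

### 4.2. Certification by Tilted Deletion

Define three scores, each with values in $[1/2,1]$:
$$c(D,z):=1-\tfrac12\ell(h_D,z),\qquad\hat c(D):=1-\tfrac12\hat R(D),\qquad\bar c(D):=1-\tfrac12R(h_D).$$
Only the last depends on $P$. A *tilted deletion* from $D=(z_1,\dots,z_t)$ removes entry $i$ with probability
$$\frac{c(D^{-i},z_i)}{t\,\hat c(D)}\le\frac2t.\tag{4.2}$$

**Algorithm 4.1 (Certification).** The inputs are $A$, $T$, $\alpha$ and $b+2T$ observations.

1. Draw $s$ uniformly from $\{b+T+1,\dots,b+2T\}$, and set $D_0=(Z_1,\dots,Z_s)$.
2. Obtain $D_1,\dots,D_T$ by successive tilted deletions.
3. For each $k\in\{1,2,4,\dots\}$ with $k\le T$, put $w_k=k^2/(2T^2)$ and
$$\hat h_k=\frac1k\sum_{t=1}^kh_{D_t},\qquad U_k=2-2\Big(\alpha w_k\prod_{t=1}^k\hat c(D_{t-1})\Big)^{1/k}.$$
4. Report the pair $(\hat h_k,U_k)$ with the smallest $U_k$.

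The analysis uses the reverse process. The *growth process from size $s'\geq b$* starts with an i.i.d. sample $G_0$ of size $s'$. It obtains $G_{t+1}$ by adding to $G_t$ a point drawn from
$$c(G_t,z)\,P(dz)/\bar c(G_t).$$
We write $\mathrm E_{s'}$ for expectation under this process. Set $W_0=1$ and
$$W_k:=\prod_{t=1}^k\frac{\hat c(D_{t-1})}{\bar c(D_t)}.$$

**Lemma 4.2 (Time Reversal).** *Let $0\le k\le T$. Let $F\ge0$ be a function of two samples that does not depend on the order within either sample. Then*
$$\mathrm E[W_kF(D_k,D_0)\mid s]=\mathrm E_{s-k}[F(G_0,G_k)].$$
*In particular, $\mathrm EW_k=1$.*

**Theorem 4.1 (Validity).** *For every $A$ and $P$, the output of Algorithm 4.1 satisfies*
$$\mathrm P(R(\hat h)>U)\le\alpha,\qquad\mathrm E(R(\hat h)-U)_+\le2\alpha/T.$$

**Comment 4.1 (Sources of Slack).** The certificate can be loose for two reasons. The leave-one-out errors may be far from the risks. The learner may also get worse when well-predicted observations are removed. Lemma 4.1 converts the first defect into a gain, and the next algorithm does the same for the second.

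### 4.3. Improvement by Tilted Growth

**Algorithm 4.2 (Improved Learner $A^+$).** The inputs are $A$, $T$ and $b+7T$ observations, divided into consecutive blocks of sizes $b+2T$, $4T$ and $T$.

1. Draw $s'$ uniformly from $\{b+1,\dots,b+2T\}$, and set $G_0=(Z_1,\dots,Z_{s'})$.
2. Scan the second block. Add each observation $z$ to the current sample $G_t$ with probability $c(G_t,z)$, until $G_T$ is formed. If the block runs out, set the missing samples equal to $G_0$.
3. Form the candidates $f_t=h_{G_t}$ for $0\le t\le T$, and $f_*=h_{(Z_1,\dots,Z_{b+2T})}$. Give them prior weights $\pi_0=\pi_*=1/3$ and $\pi_t=1/(3T)$ for $1\le t\le T$.
4. Let $Z'_1,\dots,Z'_T$ be the third block, and let $\pi^{(i)}$ be the probability vector with $\pi^{(i)}_j\propto\pi_j\exp\{-\eta\sum_{l<i}\ell(f_j,Z_l')\}$. Return $T^{-1}\sum_{i=1}^T\sum_j\pi_j^{(i)}f_j$.

To measure the gain, put $\beta_u:=\log(T/u)/(\eta T)$. For the growth process, with $s'$ drawn as in Step 1, define
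$$H:=\max_{1\le u\le T}\ \frac1u\sum_{t=1}^u\big(R(h_{G_0})-R(h_{G_t})-\beta_u\big)_+.$$

**Lemma 4.3 (Gain from Improvement).** *Let $\Gamma:=\rho(A)-\rho(A^+)+3/(\eta T)$. Then*
$$\Gamma\ge\max\{r_b-r_{b+2T},\ \mathrm EH\}\ge0.$$

**Theorem 4.2 (Certify or Improve).** *For every $A$ and $P$, the bound reported by Algorithm 4.1 satisfies*
$$\mathrm EU\le\rho(A)+C_0\big[\rho(A)-\rho(A^+)\big]+C_1\Big(\frac{L^2}T+\frac Tb\Big).$$

### 4.4. Aggregation over Rounds

The analyst does not know whether $A^+$ improves on $A$. We therefore iterate and keep the best certificate.

**Algorithm 4.3 (Complete Procedure).** The inputs are a learner $A_1=A$ of size $b_1=n$, the level $\alpha$, and $n+m$ observations. Let $J=\lfloor\sqrt{m/14}\rfloor$.

1. For $j=1,\dots,J$, set $T_j=\lfloor m/(14j^2)\rfloor$ and $\alpha_j=2^{-j}\alpha$.
   - Run Algorithm 4.1 with $(A_j,T_j,\alpha_j)$ to obtain $(\hat h^{(j)},U^{(j)})$.
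   - Let $A_{j+1}$ be the learner defined by Algorithm 4.2 from $(A_j,T_j)$. Its size is $b_{j+1}=b_j+7T_j$.
2. Add to these pairs a constant predictor with the bound $1$. Report the pair with the smallest bound.

All rounds use the same data. There are enough observations because $7\sum_jT_j\le\pi^2m/12<m$.

**Theorem 4.3 (Properties of the Complete Procedure).** *Algorithm 4.3 is a certified procedure of level $\alpha$, and for every $P$,*
$$\mathrm E[U\vee R(\hat h)]\le\rho(A)+C\Big(\frac{L^2}m+\frac mn\Big).$$

## 5. Conclusion and Open Extensions

Whether the hold-out can be beaten for every learner depends on the loss. Under squared loss, $m$ spare observations are worth a test set of size of order $\min\{m^2,N\}$, and no more. Under classification error they are worth one of size of order $m$.

Two questions remain. First, our bounds for squared loss match in $m$ and $N$ but not in the confidence level: the upper bound is $L^2/m+L/\sqrt N$ and the lower bound is $L/m+\sqrt{L/N}$. Second, our procedure averages over all splits in every round, and its constants are large. We do not know whether polynomially many fits can attain the same rate.

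## Appendix A. Deferred Proofs for Section 3

### Proof of Theorem 3.1

If $L/\sqrt N\ge1/4$, report $U=1$. Otherwise let $m'=\min\{m,\lceil L\sqrt N\rceil\}$, so that $m'\le2L\sqrt N\le N/2$. Regard $A$ as a learner of size $n'=N-m'\geq n$ that ignores its extra observations. Apply Theorem 4.3 to $(n',m')$, and use
$$\frac{L^2}{m'}\le\frac{L^2}m+\frac L{\sqrt N},\qquad\frac{m'}{n'}\le\frac{4L}{\sqrt N}.\qquad\blacksquare$$

### Proof of Theorem 3.2

For the upper bound in (ii), let $\hat h=A(Z_1,\dots,Z_n)$. Let $U$ be its average loss on the other $m$ observations plus $\sqrt{L/(2m)}$. This is valid by Hoeffding's inequality, and $\mathrm E(R(\hat h)-U)_+\le1/(2\sqrt m)$.

We turn to the lower bounds. Since $\alpha\le1/20$, both $\log(1/(10\alpha))$ and $\log(1/(2\alpha))$ are at least $L/6$.

**Step 1 (Reduction).** Consider a law $P_0$ and a finite family $\{P_\theta\}$. Let $Q$ be the uniform mixture of the laws $P_\theta^N$, and let $\Lambda=dQ/dP_0^N$. Suppose that, for some $R_0$ and $a>0$:

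- every predictor has risk at least $R_0$ under $P_0$, and at least $R_0-a$ under each $P_\theta$;
- one learner $A$ of size $n$ has $\rho(A)\le R_0-3a/4$ under each $P_\theta$;
- $\alpha\,\mathrm E_{P_0}\Lambda^2\le1/2$.

Any certified procedure has $P_0^N(U<R_0)\le\alpha$. By the Cauchy–Schwarz inequality, $Q(U<R_0)\le2^{-1/2}$. Under each $P_\theta$ we have $U\vee R(\hat h)\ge R_0-a\,1\{U<R_0\}$. Averaging over $\theta$ gives
$$\Delta(n,m)\ge(3/4-2^{-1/2})\,a\ge a/25.$$

**Step 2 (A family of laws).** Fix integers $g,M\ge1$ and $\epsilon\in(0,1/2]$. The features are $X_{ij}\in\{0,1,*\}$, for $i\le g$ and $j\le M$. Say that a feature *speaks* if it differs from $*$, and *errs* if it equals $1-Y$.

Under $P_0$, the label $Y$ is a fair coin, all variables are independent, and each feature equals $0$ and $1$ with probability $\epsilon$ each. The events that the features err are then independent, each with probability $\epsilon$.

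For $\theta\in\{1,\dots,M\}^g$, call the features $X_{i\theta_i}$ *planted*. Let $P_\theta$ be $P_0$ conditioned on no planted feature erring. Then
$$\Lambda=\prod_{i=1}^g\frac1M\sum_{j=1}^M\frac{1\{X_{ij}\text{ errs on none of the }N\text{ observations}\}}{(1-\epsilon)^N}.$$
Under $P_0$ the factors are independent, with mean one and variance at most $(1-\epsilon)^{-N}/M$. Hence
$$\mathrm E_{P_0}\Lambda^2\le\big(1+(1-\epsilon)^{-N}/M\big)^g.\tag{A.1}$$

Under $P_\theta$ the label is still fair. Each planted feature speaks with probability $\epsilon/(1-\epsilon)$, independently of $Y$ and of the others, and equals $Y$ when it does. The remaining features keep their law and are independent of everything else. Some planted feature speaks with probability $p\ge1-e^{-g\epsilon}$. When none does, $Y$ is fair given $X$. The smallest possible risk under $P_\theta$ is therefore $(1-p)/4$ for squared loss and $(1-p)/2$ for classification error.

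Call a feature a *survivor* if it errs on none of the $n$ training observations. Under $P_\theta$, planted features always survive, and any other feature survives with probability $(1-\epsilon)^n$.

**Step 3 (Squared loss, the term $L/m$).** Take
$$g=1,\qquad\epsilon=\min\Big\{\frac12,\frac{\log(1/(10\alpha))}{2m}\Big\},\qquad M=\Big\lceil\frac{(1-\epsilon)^{-n}}4\Big\rceil.$$
Let $R_0=1/4$ and $a=p/4\ge\epsilon/4$.

If there is exactly one survivor, the learner predicts its value whenever it speaks. In all other cases it predicts $1/2$. The survivor is unique with probability at least $1-(M-1)(1-\epsilon)^n\ge3/4$, so $\rho(A)\le R_0-3a/4$.

Since $(1-\epsilon)^{-m}\le e^{2\epsilon m}\le1/(10\alpha)$, (A.1) gives
$$\alpha\,\mathrm E_{P_0}\Lambda^2\le\alpha\big[1+4(1-\epsilon)^{-m}\big]\le\tfrac1{20}+\tfrac25.$$
Step 1 yields a lower bound of order $\min\{1,L/m\}$.

**Step 4 (Squared loss, the term $\sqrt{L/N}$).** Use no features. Let $Y$ be Bernoulli with mean $1/4$ under $P_0$, and with mean $1/4-\epsilon$ under a single alternative, where
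$$\epsilon=\tfrac14\min\Big\{1,\sqrt{\log(1/(2\alpha))/N}\Big\}.$$
Let $R_0=3/16$ and $a=\epsilon/2+\epsilon^2$. The learner that returns the constant $1/4-\epsilon$ has risk $R_0-a$ under the alternative, which is the smallest possible. Also $\mathrm E_{P_0}\Lambda^2=(1+16\epsilon^2/3)^N\le1/(2\alpha)$. Step 1 yields a lower bound of order $\min\{1,\sqrt{L/N}\}$. Together with Step 3, this proves (i).

**Step 5 (Classification error).** In the family of Step 2, take
$$\epsilon=\frac1{16m},\qquad g=\Big\lfloor\sqrt{m\log(1/(2\alpha))}\Big\rfloor\geq1,\qquad M=\Big\lceil\frac{(1-\epsilon)^{-n}}{8g\epsilon}\Big\rceil.$$
Let $R_0=1/2$ and $a=p/2$. By (A.1) and $(1-\epsilon)^m\geq15/16$,
$$\log\mathrm E_{P_0}\Lambda^2\le8g^2\epsilon(1-\epsilon)^{-m}\le g^2/m\le\log(1/(2\alpha)).$$

The learner predicts the value of the first survivor that speaks, in a fixed order, and predicts $0$ if none does. Condition on the training data and on which features speak at the test point. The error probability is $0$ if the first speaking survivor is planted, and $1/2$ otherwise.

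The probability that some non-planted survivor speaks is at most
$$g(M-1)(1-\epsilon)^n\cdot2\epsilon\le1/4.$$
This event is independent of whether a planted feature speaks. Hence $\rho(A)\le1/2-3p/8=R_0-3a/4$.

Finally, $g\epsilon\ge\sqrt{\log(1/(2\alpha))/m}\,/32$. Thus $a$ is at least a constant multiple of $\min\{1,\sqrt{L/m}\}$, and Step 1 proves (ii). $\blacksquare$

## Appendix B. Deferred Proofs for Section 4

### Proof of Lemma 4.1

Convexity of the loss gives $r_b\le\rho(A)$. Let $D$ be an i.i.d. sample of size $t>b$, and let $Z\sim P$ be independent of it. Put
$$x_i=\eta\big[\ell(h_{D^{-i}},Z)-\ell(h_D,Z)\big]\in[-1,1].$$
By (4.1) and (C), $t^{-1}\sum_ie^{-x_i}\le1$. Since $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$, we get $\sum_ix_i^2\le3\sum_ix_i$. Taking expectations and using symmetry,
$$\mathrm E\big[\ell(h_{D^{-i}},Z)-\ell(h_D,Z)\big]^2\le3d_t/\eta.\tag{B.1}$$
In particular, $d_t\ge0$.

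Now let $t\ge b+2$. Write $R_i=R(h_{D^{-i}})$ and $\zeta_i=\ell(h_{D^{-i}},Z_i)-R_i$, with averages $\bar R$ and $\bar\zeta$. Then
$$V(D)=\bar\zeta^{\,2}+\frac1t\sum_i(R_i-\bar R)^2\le\bar\zeta^{\,2}+\frac1t\sum_i\big(R_i-R(h_D)\big)^2.$$
By Jensen's inequality and (B.1), the last term has expectation at most $3d_t/\eta$.

For $i\ne j$, define $\zeta_i^j$ like $\zeta_i$, but with both $Z_i$ and $Z_j$ removed from the training sample. Both $\zeta_i$ and $\zeta_i^j$ have mean zero given all observations other than $Z_i$, and $\zeta_j^i$ does not depend on $Z_i$. The same holds with $i$ and $j$ exchanged. Therefore
$$\mathrm E\zeta_i\zeta_j=\mathrm E(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)\le\mathrm E(\zeta_i-\zeta_i^j)^2\le3d_{t-1}/\eta.$$
The last step bounds a conditional variance by the second moment and uses (B.1) at size $t-1$. Since $\mathrm E\zeta_i^2\le1/4$, we obtain $\mathrm E\bar\zeta^{\,2}\le1/(4t)+3d_{t-1}/\eta$. $\blacksquare$

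### Proof of Lemma 4.2

Fix $s$. Given the data, the observations with distinct indices $i_1,\dots,i_k$ are deleted, in this order, with probability
$$\prod_{t=1}^k\frac{c(D_t,Z_{i_t})}{(s-t+1)\,\hat c(D_{t-1})}.$$
Multiplying by $W_k$ gives
$$\frac1{s(s-1)\cdots(s-k+1)}\prod_{t=1}^k\frac{c(D_t,Z_{i_t})}{\bar c(D_t)}.$$
There are $s(s-1)\cdots(s-k+1)$ index sequences. By exchangeability and the symmetry of $h_D$ and $F$, they contribute equally to the expectation. Take $i_t=s-t+1$, and write $Z_{1:v}=(Z_1,\dots,Z_v)$. Then
$$\mathrm E[W_kF(D_k,D_0)\mid s]=\mathrm E\Big[F(Z_{1:s-k},Z_{1:s})\prod_{v=s-k}^{s-1}\frac{c(Z_{1:v},Z_{v+1})}{\bar c(Z_{1:v})}\Big].$$
The product is the density, with respect to $P^s$, of $k$ steps of the growth process from size $s-k$. $\blacksquare$

### Proof of Theorem 4.1

Let $\mu_k=\big(\prod_{t=1}^k\bar c(D_t)\big)^{1/k}$. Convexity of $R$, the inequality of arithmetic and geometric means, and the definition of $U_k$ give
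$$1-\tfrac12R(\hat h_k)\ge\mu_k,\qquad1-\tfrac12U_k=(\alpha w_kW_k)^{1/k}\mu_k.\tag{B.2}$$
Thus $R(\hat h_k)>U_k$ implies $\alpha w_kW_k>1$. By Markov's inequality and $\mathrm EW_k=1$, this has probability at most $\alpha w_k$. The first claim follows because $\sum_kw_k\le2/3$.

For the second claim, let $x=k^{-1}\log(\alpha w_kW_k)$. Since $0<1-U_k/2\le1$,
$$\mu_k=(1-U_k/2)e^{-x}\ge1-U_k/2-x_+.$$
Hence $R(\hat h_k)-U_k\le2x_+\le2\alpha w_kW_k/k$. Summing over the powers of two $k\le T$,
$$\mathrm E(R(\hat h)-U)_+\le\sum_k\alpha k/T^2\le2\alpha/T.\qquad\blacksquare$$

### Proof of Lemma 4.3

Condition on the candidates, and let $\bar f_i=\sum_j\pi_j^{(i)}f_j$. Applying (C) to each term and telescoping gives, for any probability vector $\nu$,
$$\sum_{i=1}^T\ell(\bar f_i,Z_i')\le-\frac1\eta\log\sum_j\pi_je^{-\eta\sum_i\ell(f_j,Z_i')}\le\sum_j\nu_j\sum_{i=1}^T\ell(f_j,Z_i')+\frac{\mathrm{KL}(\nu\|\pi)}\eta.$$
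The predictor $\bar f_i$ is independent of $Z_i'$, and $R$ is convex. The conditional expected risk of $A^+$ is therefore at most
$$\sum_j\nu_jR(f_j)+\frac{\mathrm{KL}(\nu\|\pi)}{\eta T}.\tag{B.3}$$
Here $\nu$ may depend on $P$ and on the candidates. Putting all mass on $f_*$ gives
$$\rho(A^+)\le r_{b+2T}+\frac{\log3}{\eta T}.\tag{B.4}$$

Next fix $u\le T$, and let $I=\{1\le t\le u:R(f_0)-R(f_t)>\beta_u\}$. Let $\nu$ put mass $1/u$ on each $t\in I$ and the rest on $f_0$. Then $\mathrm{KL}(\nu\|\pi)\le\log3+(|I|/u)\log(T/u)$, so (B.3) is at most
$$R(f_0)-\frac1u\sum_{t=1}^u\big(R(f_0)-R(f_t)-\beta_u\big)_++\frac{\log3}{\eta T}.$$
We choose the best $u$.

With an unlimited second block, Step 2 of Algorithm 4.2 would generate the growth process exactly, by rejection sampling. Each observation is accepted with conditional probability at least $1/2$. By Hoeffding's inequality, $4T$ observations fail to suffice with probability at most $e^{-T/2}\le1/T$. Since $0\le H\le1$ and $\mathrm ER(f_0)\le r_b$,
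$$\rho(A^+)\le r_b-\mathrm EH+\frac1T+\frac{\log3}{\eta T}.\tag{B.5}$$
The lemma follows from (B.4), (B.5), $\rho(A)\ge r_b$ and $\eta+\log3\le3$. $\blacksquare$

### Proof of Theorem 4.2

The algorithm reports $\min_kU_k$. It therefore suffices to bound $\mathrm EU_\kappa$ for one random power of two $\kappa\le T$, which may depend on $P$.

**Step 1 (Choice of $\kappa$).** Set $S_0=0$ and
$$S_k=\sum_{t=1}^k\Big(\frac1T+\Big|\log\frac{\hat c(D_{t-1})}{\bar c(D_t)}\Big|\Big).$$
Let $\xi$ be uniform on $[1/2,1]$ and independent of everything else. Put $\tau=\min\{k:S_k\ge\xi\}$. Then $1\le\tau\le T$. Since $\log W_t\geq-S_t$,
$$1\{S_t<1\}\le eW_t.\tag{B.6}$$

If $\tau\ge2$, let $\kappa$ be the largest power of two not exceeding $\tau/2$. If $\tau=1$, let $\kappa=1$. In both cases $\kappa\ge\tau/4$. Also $W_\kappa\ge1/e$, by (B.6) in the first case and by $W_1\ge1/2$ in the second.

Let $e_t=(R(h_{D_t})-R(h_{D_0}))_+$ and $\bar e=\kappa^{-1}\sum_{t=1}^{\kappa}e_t$. The map $r\mapsto\log(1-r/2)$ is decreasing and $1$-Lipschitz on $[0,1]$, so $\mu_\kappa\ge\bar c(D_0)\exp(-\bar e)$. Using (B.2) and $e^{-x}\ge1-x$,
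$$U_\kappa\le R(h_{D_0})+2\bar e+\frac2\kappa\log\frac e{\alpha w_\kappa}.$$

Define $\Sigma=0$ if $\tau=1$, and otherwise
$$\Sigma=\frac1\kappa\sum_{t=1}^\kappa(e_t-\beta_{\tau-t})_+.$$
In this sum $\tau-t\ge\tau/2$, and $\beta_u\le1/(\eta u)$ for all $u$. Hence $\bar e\le\Sigma+2/(\eta\tau)$. This also holds when $\tau=1$, since $\bar e\leq1$. Substituting $w_\kappa=\kappa^2/(2T^2)$, we get
$$U\le R(h_{D_0})+2\Sigma+C\,\frac{L+\log(T/\tau)}\tau.\tag{B.7}$$
The first term has expectation at most $\rho(A)$, by Lemma 4.1.

**Step 2 (The time $\tau$ is rarely small).** Let $\delta_t=\hat R(D_{t-1})-R(h_{D_t})$. The logarithm in the $t$-th term of $S_k$ is at most $|\delta_t|$ in absolute value. If $\tau\le k\le T/4$, then $\sum_{t\le\tau}|\delta_t|\ge1/4$, and $S_{t-1}<1$ for all $t\le\tau$. By the Cauchy–Schwarz and Markov inequalities, followed by (B.6) and (4.2),
$$\mathrm P(\tau\le k)\le16k\sum_{t=1}^k\mathrm E\big[1\{S_{t-1}<1\}\,\delta_t^2\big]\le32e\,k\sum_{t=1}^k\mathrm E\big[W_{t-1}V(D_{t-1})\big].$$

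The sample $D_{t-1}$ has size $s-t+1\ge b+2$. By Lemmas 4.2 and 4.1,
$$\mathrm E\big[W_{t-1}V(D_{t-1})\mid s\big]\le\frac1{4b}+\frac3\eta(d_{s-t}+d_{s-t+1}).$$
Averaged over the $T$ values of $s$, each of the two increments is at most $(r_b-r_{b+2T})/T$. By Lemma 4.3 this is at most $\Gamma/T$. Consequently, for every $k\ge1$,
$$\mathrm P(\tau\le k)\le k^2\sigma^2,\qquad\sigma^2:=\frac{16}{T^2}+32e\Big(\frac1{4b}+\frac{6\Gamma}{\eta T}\Big).$$
The term $16/T^2$ covers the case $k>T/4$.

It follows that $\mathrm P(1/\tau\ge x)\le\sigma^2/x^2$ for all $x>0$. Integrating gives $\mathrm E\tau^{-1}\le2\sigma$ and $\mathrm E\tau^{-3/2}\le4\sigma^{3/2}$. Using $\log x\le\sqrt x$ and $T\sigma\ge1$,
$$\mathrm E\,\frac{L+\log(T/\tau)}\tau\le2L\sigma+4\sqrt T\sigma^{3/2}\le\frac{L^2}T+5T\sigma^2\le C\Big(\frac{L^2}T+\frac Tb+\Gamma\Big).\tag{B.8}$$

**Step 3 (Deterioration along the path).** We show that $\mathrm E\Sigma\le16e\,\mathrm EH$. In the definition of $\Sigma$, put $u=\tau-t$. Then $u\ge t$ and $1/\kappa\le4/u$, so
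$$\Sigma\le\sum_{\substack{1\le t\le u\\t+u\le T}}\frac4u\,(e_t-\beta_u)_+\,1\{\tau=t+u\}.\tag{B.9}$$

For a fixed sample $D$, run tilted deletions from $D$ until $b$ observations remain. Let $S'_u$ be the sums of Step 1 computed along this path. Define
$$q_u(D)=2\,\mathrm E\big[(S'_u\wedge1)-(S'_{u-1}\wedge1)\big]\qquad\text{for }1\le u\le|D|-b,$$
where the expectation is over the deletions only. Set $q_u(D)=0$ for larger $u$. These numbers are nonnegative and do not depend on the order of $D$. By telescoping,
$$\sum_{u\geq1}q_u(D)\le2.\tag{B.10}$$

Fix $(t,u)$ as in (B.9). Condition on $s$, the data and the whole path, so that only $\xi$ is random. Its density is $2$ on $[1/2,1]$, so the conditional probability of $\{\tau=t+u\}$ is at most
$$2\big[(S_{t+u}\wedge1)-(S_{t+u-1}\wedge1)\big].$$
This quantity vanishes if $S_t\ge1$. Since $x\mapsto x\wedge1$ is concave, it does not decrease when $S_t$ is subtracted from both sums. It is therefore at most
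$$1\{S_t<1\}\cdot2\big[((S_{t+u}-S_t)\wedge1)-((S_{t+u-1}-S_t)\wedge1)\big].$$

Given $s$, the data and the first $t$ deletions, the rest of the path is a tilted deletion path from $D_t$. The factor multiplying the indicator thus has conditional expectation $q_u(D_t)$. By (B.6) and Lemma 4.2,
$$\begin{aligned}\mathrm E\big[(e_t-\beta_u)_+1\{\tau=t+u\}\mid s\big]&\le e\,\mathrm E\big[W_t\,(e_t-\beta_u)_+\,q_u(D_t)\mid s\big]\\&=e\,\mathrm E_{s-t}\big[\big(R(h_{G_0})-R(h_{G_t})-\beta_u\big)_+\,q_u(G_0)\big].\end{aligned}$$

The size $s-t$ is uniform on $T$ of the $2T$ values $b+1,\dots,b+2T$. The integrand is nonnegative, so we may replace $s-t$ by the uniform size $s'$ at the cost of a factor $2$. After this replacement, all pairs $(t,u)$ refer to the same growth process. By (B.9), (B.10) and Lemma 4.3,
$$\mathrm E\Sigma\le8e\,\mathrm E\sum_{u=1}^Tq_u(G_0)\,\frac1u\sum_{t=1}^u\big(R(h_{G_0})-R(h_{G_t})-\beta_u\big)_+\le16e\,\mathrm EH\le16e\,\Gamma.\tag{B.11}$$

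**Step 4 (Conclusion).** Combining (B.7), (B.8) and (B.11),
$$\mathrm EU\le\rho(A)+C_0\Gamma+C\Big(\frac{L^2}T+\frac Tb\Big).$$
Substituting the definition of $\Gamma$ and using $L\ge1$ proves the theorem. $\blacksquare$

### Proof of Theorem 4.3

Validity follows from Theorem 4.1, the union bound and $\sum_j\alpha_j\le\alpha$. For $j\le J$ we have $m/(28j^2)\le T_j\le m$. Theorem 4.1 therefore also gives
$$\mathrm E(R(\hat h)-U)_+\le\sum_{j=1}^J\frac{2\alpha_j}{T_j}\le\frac Cm.\tag{B.12}$$

Write $\rho_j=\rho(A_j)$. Since $\log(e/\alpha_j)\le2jL$ and $b_j\ge n$, Theorem 4.2 gives
$$\mathrm EU^{(j)}\le(1+C_0)\rho_j-C_0\rho_{j+1}+C\Big(\frac{j^4L^2}m+\frac mn\Big).$$

Let $\gamma=C_0/(1+C_0)$. The reported $U$ is at most any weighted average of the available bounds. Give weight $(1-\gamma)\gamma^{j-1}$ to $U^{(j)}$ and weight $\gamma^J$ to the bound $1$. Since $(1-\gamma)(1+C_0)=1$ and $(1-\gamma)C_0=\gamma$, the risk terms telescope:
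$$\sum_{j=1}^J\big(\gamma^{j-1}\rho_j-\gamma^j\rho_{j+1}\big)=\rho_1-\gamma^J\rho_{J+1}\le\rho(A).$$
Moreover $\sum_jj^4\gamma^{j-1}\le C$, and $\gamma^J\le C/(J+1)^2\le14C/m$. Hence
$$\mathrm EU\le\rho(A)+C\Big(\frac{L^2}m+\frac mn\Big).$$
Adding (B.12) completes the proof, because $U\vee R(\hat h)=U+(R(\hat h)-U)_+$. $\blacksquare$
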